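\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}\def\WW{\mathbb W}
\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cY{\mathcal Y}
\def\bq{\mathbf q}\def\go{g_{\mathrm o}}\def\gc{g_{\mathrm c}}

\begin{document}

\title{Social Optima under Drift Ambiguity about All Agents:\\
the Mean Field Limit and the Failure of Polynomial Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ agents with nonlinear mean field (MF) dynamics is considered. Each agent evaluates its cost by a \emph{$g$-expectation} whose generator involves the martingale integrands of all $N$ Brownian motions. The generator is convex, Lipschitz in each coordinate and additive over the coordinates, the main example being the $\kappa$-ignorance of Chen and Epstein. For bounded Lipschitz coefficients, a compact control set and an uncontrolled diffusion coefficient, we prove that the centralized social optimum converges, and we identify the limit. The dynamics and costs need not be convex. The cross integrands can survive in the limit, which is an MF control problem against an adversary who privately knows whose cost is being counted. Strategies based on an agent's own data, the empirical law of all data and a public lottery are asymptotically optimal. Under $\kappa$-ignorance we also construct a smooth model, coupled only through the state average, in which the distance to the limit and the loss from decentralization both have the exact order $(\log N)^{-3}$.
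\end{abstract}

\noindent{\bf Key words:} Social optima, $g$-expectation, $\kappa$-ignorance, mean field limit, incomplete information, convergence rate.

\noindent{\bf AMS subject classification:} 93E20, 49N80, 60H10, 91A27

\section{Introduction}

After fixing notation, we explain where the problem comes from. We then formulate a \emph{social optima problem under $g$-expectation} and describe the results.

\subsection{Notation}

Let $C_T$ be the space of continuous real paths on $[0,T]$ starting at $0$, and let $\WW$ be the Wiener measure. Given a law $\mu_0$ on $\RR^n$, put $\Omega=\RR^n\times C_T$ and $P_0=\mu_0\otimes\WW$. The population is defined on $\Omega^N$ with the probability $\PP=P_0^{\otimes N}$ and the coordinates $\omega_i=(\xi_i,W_i)$. The augmented filtration of all coordinates is $\mathbb F=(\cF_t)$, and that of $\omega_i$ is $\mathbb F^i$. We also use the following conventions.
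\begin{itemize}
\item For $\omega=(\xi,w)\in\Omega$, we write $\omega_{|t}=(\xi,w(\cdot\wedge t))$. For a law $q$ on a path space, $q_{|t}$ is its image under stopping at $t$.
\item $\cP(E)$ is the set of probability measures on $E$. The subset $\cP_1(E)$ of those with a first moment carries the Wasserstein distance $d_1$.
\item $\|\nu\|$ is the total mass of $|\nu|$, and $\nu(F)=\int F\,d\nu$.
\item $g^*(\theta)=\sup_z\{\theta z-g(z)\}$ is the conjugate of a convex function $g$.
\item $\EE$ is the expectation under $\PP$, and $E$ is the expectation on any other space in use. The positive constants $c,C$ do not depend on $N$ and may vary between occurrences.
\end{itemize}

\subsection{Motivation}

In an MF social optima problem, many weakly coupled agents minimize the sum of their costs \cite{HCM}. Wang, Wang and Xiong \cite[Section 1.2]{WWX} proposed to replace the expectation in each cost by a $g$-expectation \cite{Peng}. The cost of agent $\mathcal A_i$ is then the initial value of a backward stochastic differential equation (BSDE) whose generator depends on the whole row $(Z_{i1},\dots,Z_{iN})$. They solved a linear quadratic model in which the generator does not contain $Z$, with a loss of order $N^{-1/2}$ plus the error in the type frequencies. Their Remark 1.2 explains that the cross terms $Z_{ij}$ defeat the available estimates, and their conclusion asks about nonlinear systems.

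The difficulty is already present for the standard example
\begin{equation}\label{kappa}
g(z)=\kappa\sum_{j=1}^N|z_j|,\qquad \kappa>0,
\end{equation}
the \emph{$\kappa$-ignorance} of Chen and Epstein \cite{CE}. Here each agent fears a drift of size at most $\kappa$ in every Brownian motion. The Euclidean Lipschitz constant of \eqref{kappa} is $\kappa\sqrt N$, so the usual $L^2$ estimates for BSDEs have constants exponential in $N$. Moreover, $N$ cross integrands of size $1/N$ contribute a term of order one.

For linear expectations, convergence of the centralized optimum to a McKean--Vlasov control problem was proved in \cite{Lacker,DPT}. Under nondegenerate noise, polynomial rates without convexity were obtained in \cite{CDJS,DDJ}, and the optimal exponents for Lipschitz costs in \cite{Munoz}. Robust MF control is studied in \cite{WHZ,LNP,DL}, where one adversary acts on the aggregate criterion. In \cite{DM}, rescaled integrands $NZ_j$ survive in the MF limit of a BSDE written on a particle system. Our problem has one BSDE, and hence one worst case, for each agent. These worst cases may become mutually singular as $N$ grows, while a single strategy must face all of them. To our knowledge, even the convergence of the optimal cost was not known for \eqref{kappa}.

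Our starting point is to read the average of the $N$ worst cases as one game. An index $i$ is drawn at random and shown only to an adversary, who then chooses all $N$ drifts. The planner observes the paths and pays the cost of $\mathcal A_i$. If the adversary steers the crowd against $\mathcal A_i$, it discloses information about $i$, and the planner can use that information. This is the structure of games with incomplete information on one side, due to Aumann and Maschler \cite{AM} and developed in continuous time by Cardaliaguet \cite{Card}. Here the hidden parameter is the identity of one particle of a growing population.

\subsection{Problem formulation}

For $1\le i\le N$, the state of $\mathcal A_i$ satisfies
\begin{equation}\label{state}
dX_i=b\big(t,X_i,u_i,\mu^{(N)}_t\big)dt+\sigma\big(t,X_i,\mu^{(N)}_t\big)dW_i,\qquad X_i(0)=\xi_i,
\end{equation}
where $\mu^{(N)}_t=\frac1N\sum_j\delta_{X_j(t)}$. Its realized cost is
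\[
\cC_i=\int_0^Tf\big(t,X_i,u_i,\mu^{(N)}_t\big)dt+\Phi\big(X_i(T),\mu^{(N)}_T\big).
\]
This cost is evaluated by $\cE_i[\cC_i]:=Y_i(0)$, where
\begin{equation}\label{bsde}
-dY_i=\Big[\go(Z_{ii})+\sum_{j\ne i}\gc(Z_{ij})\Big]dt-\sum_{j=1}^NZ_{ij}\,dW_j,\qquad Y_i(T)=\cC_i.
\end{equation}
The subscripts stand for ``own'' and ``cross''. The following assumptions are in force throughout.
\begin{description}
\item[(A1)] The control set $U$ is a compact metric space, and $\mu_0$ has a finite second moment.
\item[(A2)] The $\RR^n$-valued maps $b,\sigma$ and the real maps $f,\Phi$ are bounded and continuous. They are Lipschitz in $(t,x,\mu)\in[0,T]\times\RR^n\times\cP_1(\RR^n)$, uniformly in $u$.
\item[(A3)] The functions $\go,\gc:\RR\to\RR$ are convex and $L$-Lipschitz, and $\go(0)=\gc(0)=0$.
\end{description}
The conjugates $\go^*,\gc^*$ are nonnegative, and infinite outside $[-L,L]$. Put
\[
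\Theta=\{\theta:\gc^*(\theta)=0\}=[\gc'(0-),\gc'(0+)].
\]
For \eqref{kappa} we have $\go=\gc=\kappa|\cdot|$ and $\Theta=[-\kappa,\kappa]$.

A strategy $u=(u_1,\dots,u_N)$ with values in $U^N$ is \emph{centralized} if it is $\mathbb F$-progressive. It is \emph{decentralized} if each $u_i$ is $\mathbb F^i$-progressive.

\medskip
\textbf{Problem 1.} Minimize the social cost per agent,
\[
\mathcal J^{(N)}(u)=\frac1N\sum_{i=1}^N\EE\,Y_i(0),
\]
over centralized strategies.
\medskip

Denote the infimum by $V_N$, and the infimum over decentralized strategies by $V_N^d$.

\begin{remark}
The diffusion coefficient may be degenerate and may depend on the state and on the MF term. Heterogeneous types are included as constant components of $X_i$. Controls in the diffusion, unbounded costs and generators depending on $Y_i$ are not covered. Thus we treat the nonlinear problem that motivates \cite{WWX}, under (A1)--(A3), and our setting does not contain the linear quadratic model of that paper.
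\end{remark}

The study of Problem 1 has three parts.
\begin{itemize}
\item We formulate a limiting problem for one tagged agent and a random law of the crowd. Its value $v$ depends on $\gc$ only through $\Theta$.
\item We prove that $V_N\to v$ under (A1)--(A3), and we give asymptotically optimal strategies (Theorem \ref{main}). For a class of two-period models, $v$ is an explicit concave envelope (Proposition \ref{cav}).
\item If $\go\ge0$ and $\gc\ge\kappa|\cdot|$ for some $\kappa>0$, we exhibit a smooth model in which $v-V_N$ and $V_N^d-V_N$ have the exact order $(\log N)^{-3}$ (Theorem \ref{slow}).
\end{itemize}

Section 2 introduces the limiting system. Section 3 solves an auxiliary problem with finitely many types and contains the main argument. Section 4 proves the results listed above, and Section 5 concludes.

\section{Limiting system}

Let $\cQ\subset\cP_1(\Omega)$ be the set of laws of $(\xi,B+\int_0^\cdot\theta\,dt)$. Here, on some filtered space, $\xi\sim\mu_0$ is known at time $0$, $B$ is a Brownian motion, and $\theta$ is progressive with values in $\Theta$. By Girsanov's theorem, every $q\in\cQ$ is equivalent to $P_0$. An element of $\cQ$ is a possible distribution of the data in the crowd.

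For an integer $K\ge1$, write $h=T/K$ and $t_k=kh$.

\begin{definition}
A \emph{scenario} on the grid $(t_k)$ is a probability space with a filtration $(\cG_t)$ and with random elements $\xi,B,\gamma=(\gamma_1,\dots,\gamma_{K-1}),\beta,q$ such that:
\begin{enumerate}
\item[(i)] $\xi\sim\mu_0$, $B\sim\WW$, each $\gamma_k$ is uniform on $[0,1]$, and these variables are independent;
\item[(ii)] $\beta$ is progressive, $|\beta|\le L$, and $q$ takes values in $\cQ$;
\item[(iii)] for each $t$, the variables $\xi$, $B_{|t}$, $q_{|t}$ and $(\gamma_k)_{t_k\le t}$ are $\cG_t$-measurable, and $\big(B-B_{|t},(\gamma_k)_{t_k>t}\big)$ is independent of $\cG_t$.
\end{enumerate}
The data of the \emph{tagged agent} are $\omega^*=(\xi,w^*)$, where $w^*=B+\int_0^\cdot\beta\,dt$.
\end{definition}

The crowd law $q$ may depend on the tagged path, provided that it does not anticipate it. The $\gamma_k$ are public lotteries. The observation that a lottery can hedge ambiguity goes back to Raiffa \cite{Raiffa}.

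\begin{definition}\label{policy}
A \emph{policy} consists of an integer $K$ and Borel maps
\[
a_k:\Omega\times[0,1]^{K-1}\times\cP_1(\Omega)\to U,\qquad 0\le k<K,
\]
where $a_k(\omega,\gamma,q)$ depends only on $\omega_{|t_k}$, $\gamma_1,\dots,\gamma_k$ and $q_{|t_k}$. We require a $P_0$-null set $\mathcal N$ such that, almost surely in every scenario, all $a_k$ are continuous at $(\omega,\gamma,q)$ for every $\omega\notin\mathcal N$.
\end{definition}

Given a policy and a scenario on its grid, put $u(t,\omega)=a_k(\omega,\gamma,q)$ for $t\in[t_k,t_{k+1})$. Consider
\begin{equation}\label{limit}\left\{\begin{aligned}
&d\bar X=b(t,\bar X,u(t,\omega),\mu_t)dt+\sigma(t,\bar X,\mu_t)dw,\qquad \mu_t=q\circ\bar X(t)^{-1},\\
&dX^*=b(t,X^*,u(t,\omega^*),\mu_t)dt+\sigma(t,X^*,\mu_t)dw^*,
\end{aligned}\right.\end{equation}
where the initial values are the first components of $\omega$ and $\omega^*$. The first line is a Lipschitz McKean--Vlasov equation on $(\Omega,q)$, solved with $(\gamma,q)$ frozen. It gives a $(\cG_t)$-adapted flow $\mu$, whose measurability follows from the approximation in Lemma \ref{cont}. The second line is then a Lipschitz SDE on the scenario space.

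\medskip
\textbf{Problem 2.} Minimize over policies
\[
J(a)=\sup_{\text{scenarios}}E\Big[\int_0^T\big(f(t,X^*,u(t,\omega^*),\mu_t)-\go^*(\beta_t)\big)dt+\Phi(X^*(T),\mu_T)\Big].
\]

Denote the infimum by $v$. The policy observes $q$, but it must apply the same rule to the tagged agent and to the crowd.

We prepare three lemmas. A \emph{prior} is a filtered probability space carrying an initial variable $\xi\sim\mu_0^{\otimes N}$, an $N$-dimensional Brownian motion $B$ and a progressive process $\theta$ with values in $[-L,L]^N$. On it we put $W=B+\int_0^\cdot\theta\,dt$. Under an equivalent measure $(\xi,W)$ has law $\PP$, so strategies and solutions of \eqref{state}--\eqref{bsde} are defined on every prior. The first lemma is the usual dual formula \cite{EPQ}, stated so as to allow additional randomness.

\begin{lemma}\label{dual}
For every bounded Borel $F$ on $\Omega^N$, we have $|\cE_i[F]|\le\|F\|_\infty$ and
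\[
\EE\,\cE_i[F]=\max_{\text{priors}}E\Big[F(\xi,W)-\int_0^T\Big(\go^*(\theta_i)+\sum_{j\ne i}\gc^*(\theta_j)\Big)dt\Big].
\]
\end{lemma}
\begin{proof}
Comparison with constants gives $|Y_i|\le\|F\|_\infty$. On a prior, the drift of $Y_i$ is
\[
\theta_iZ_{ii}-\go(Z_{ii})+\sum_{j\ne i}\big(\theta_jZ_{ij}-\gc(Z_{ij})\big)\le\go^*(\theta_i)+\sum_{j\ne i}\gc^*(\theta_j).
\]
Localization gives the inequality $\ge$. Equality holds for the Girsanov transform of $\PP$ with $\theta_i=\go'(Z_{ii}+)$ and $\theta_j=\gc'(Z_{ij}+)$.
\end{proof}

Let $\cR$ be the compact space of probability measures on $[0,T]\times U$ with uniform first marginal. A control path $u$ is identified with $T^{-1}dt\,\delta_{u(t)}\in\cR$. Write
\[
q^{(N)}=\frac1N\sum_j\delta_{\omega_j},\qquad m^{(N)}=\frac1N\sum_j\delta_{(\omega_j,u_j)}.
\]
In a scenario, let $m$ be the image of $q$ under $\omega\mapsto(\omega,u(\cdot,\omega))$.

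\begin{lemma}\label{cont}
For every $\varepsilon>0$ there is a bounded continuous function $\cC$ on $\Omega\times\cR\times\cP_1(\Omega\times\cR)$ such that
\[
E\big|\cC_i-\cC(\omega_i,u_i,m^{(N)})\big|\le\varepsilon
\]
for all $N$, $i$, strategies and priors. For all policies and scenarios, the realized cost of the tagged agent is likewise within $\varepsilon$ of $\cC(\omega^*,u(\cdot,\omega^*),m)$ in $L^1$.
\end{lemma}
\begin{proof}
Freeze $\sigma(t,X(t),\mu_t)$ at the left endpoints of a grid of mesh $T/M$. All noise drifts are bounded by $L$, and $d_1$ is bounded by the mean distance in any coupling. Gronwall's inequality therefore shows that each state, and the measure flow, changes by at most $CM^{-1/2}$ in $L^2$. In \eqref{state} it is applied to the maximum over $i$ of the mean square errors. In \eqref{limit} it is applied first to $\bar X$ and then to $X^*$.

The frozen equations are solved path by path, also for controls in $\cR$, and they define $\cC$. To check continuity, let $m^j\to m$. Realize these laws by variables $(\omega^j,u^j)\to(\omega,u)$ converging almost surely and in $L^1$. On a grid interval $[t',t'']$, Gronwall's inequality bounds $E\sup|X^j-X|$ by a constant times
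\begin{align*}
&E|X^j(t')-X(t')|+E\|w^j-w\|_\infty+E\big[|\sigma(t',X^j(t'),\mu^j_{t'})-\sigma(t',X(t'),\mu_{t'})|\,\|w\|_\infty\big]\\
&\qquad+E\sup_{t\le t''}\Big|\int_{[t',t]\times U}b(s,X(s),a,\mu_s)\,(u^j-u)(ds,da)\Big|.
\end{align*}
This tends to zero by induction over the intervals and dominated convergence. Hence the measure flows converge uniformly. The same argument without expectations gives convergence of an individual path, and then of its cost.
\end{proof}

By Lemmas \ref{dual} and \ref{cont}, using $\cC$ changes $\mathcal J^{(N)}(u)$ and $J(a)$ by at most $\varepsilon$, uniformly in $N$, $u$ and $a$. \emph{Until the end of Section 4.1, we may therefore assume that the costs are given by a bounded continuous function $\cC$.}

Let $\mathcal K_T\subset C_T$ be the compact set of $L$-Lipschitz paths. By convexity, the functionals $A\mapsto\int\go^*(\dot A)dt$ and $A\mapsto\int\gc^*(\dot A)dt$ are lower semicontinuous on $\mathcal K_T$. The next lemma follows the weak convergence method of \cite{BDF,Lacker}.

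\begin{lemma}\label{compact}
The set $\cQ$ is compact. The laws of $(\omega_i,u_i,m^{(N)})$, over all $N$, $i$, strategies and priors, form a tight family. If a sequence of priors satisfies
\[
\sup_NE\sum_{j\ne2}\int_0^T\gc^*(\theta_j)dt<\infty,
\]
then every limit in law of $q^{(N)}$ takes its values in $\cQ$.
\end{lemma}
\begin{proof}
Consider a law $\hat q$ of $(\xi,B,A)\in\Omega\times\mathcal K_T$ with first marginal $P_0$. The process $B$ is a Brownian motion in the canonical filtration if and only if
\begin{equation}\label{mart}
\hat q\big(F(\xi,B_{|t},A_{|t})\,G(B-B_{|t})\big)=0
\end{equation}
for all $t$ and all bounded continuous $F,G$ such that $G(B-B_{|t})$ is centered under $\WW$. Countably many triples $(t,F,G)$ suffice. These conditions and the condition $\dot A\in\Theta$ define a compact set of laws, and $\cQ$ is a continuous image of it.

On a prior, put $A_j=\int_0^\cdot\theta_jdt$. The pairs $(\xi_j,B_j)$ are independent with law $P_0$, so their empirical measure tends to $P_0$ in $d_1$, in probability. Since $(A_j,u_j)$ lies in the compact set $\mathcal K_T\times\cR$, tightness follows.

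For the empirical measure of $(\xi_j,B_j,A_j)$, $j\ne2$, the left side of \eqref{mart} is an average of bounded orthogonal variables. It tends to zero in $L^2$, so any limit $\hat q$ satisfies \eqref{mart} almost surely. Lower semicontinuity gives $E\,\hat q\big(\int\gc^*(\dot A)dt\big)=0$. Thus $\dot A\in\Theta$ under $\hat q$.
\end{proof}

\section{Auxiliary problem with finitely many types}

This section prepares the inequality $v\le\liminf V_N$. Centralized strategies may depend on arbitrarily fine details of all paths, so we do not take limits of strategies. We work with the vectors of costs that can be guaranteed to the different types of agents. Such vector guarantees are familiar from \cite{Blackwell,AM,APS}.

\subsection{Discretization}

Take a grid $t_k=kh$, a finite set $U_0\subset U$ and a point $a_0\in U_0$. Let $e_0:\RR^n\to E_0$ be a rounding onto a finite subset of $\RR^n$. We take it $\mu_0$-a.e.\ continuous, with each value having positive probability. For $w\in C_h$, let $e(w)\in E_1$ be the point nearest to $w(h)$ in a finite set $E_1\subset\RR$.

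Write $\Delta_kw=w(t_{k-1}+\cdot)-w(t_{k-1})\in C_h$. The \emph{history} of an agent at time $t_k$ is
\[
\eta=\big(e_0(\xi),e(\Delta_1w),a_1,\dots,e(\Delta_kw),a_k\big)\in H_k:=E_0\times(E_1\times U_0)^k,
\]
where $a_j$ is the action chosen at $t_j$. The last action $a_K$ is included only to make the notation uniform.

\begin{lemma}\label{finite}
Given $\varepsilon>0$, one can choose these objects and a function $\Gamma$ on $H_K\times\cP(H_K)$, continuous and not depending on the last actions, with the following properties.
\begin{enumerate}
\item[(i)] For every $N$ and every centralized strategy, there are $\cF_{t_k}$-measurable actions $a_{i,k}\in U_0$ whose final histories satisfy, on every prior,
\[
E\Big|\cC(\omega_i,u_i,m^{(N)})-\Gamma\Big(\eta_i,\frac1N\sum_j\delta_{\eta_j}\Big)\Big|\le\varepsilon.
\]
\item[(ii)] For every $U_0$-valued policy on this grid with first action $a_0$, the same bound holds in every scenario. There $\Gamma$ is evaluated at the tagged history and at the law of the history under $q$.
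\end{enumerate}
\end{lemma}
\begin{proof}
A final history determines a point $\hat\omega(\eta)\in\Omega$, by linear interpolation of the rounded increments. It also determines the control $\hat u(\eta)$ equal to $a_k$ on $[t_k,t_{k+1})$. Put
\[
\Gamma(\eta,p)=\cC\big(\hat\omega(\eta),\hat u(\eta),p\circ(\hat\omega,\hat u)^{-1}\big).
\]

Given a control path $u$, project it to a nearest point of a fine net $U_0$. For $a\in U_0$, let $D_k(a)$ be the time that the projection spends at $a$ before $t_k$, minus $h\,\#\{1\le j<k:a_j=a\}$. Choose $a_k$ to maximize $D_k$. Since $\sum_aD_k(a)=h$, induction gives $-h<D_k(a)\le h\,\#U_0$. Hence the cumulative occupation times of the projection and of $\hat u$ differ by $O(h\,\#U_0)$.

Fix $\delta>0$. Choose first $U_0$, then $h$, and then the roundings. We can arrange that $d_1(u,\hat u)\le\delta$ for all $u$, and that $E|\omega-\hat\omega|\le\delta$ under every drift bounded by $L$. The three arguments of $\cC$ then move by $O(\delta)$ in mean. By Lemma \ref{compact}, the original arguments lie in a fixed compact set with probability as close to one as we wish, both in (i) and in (ii). The function $\cC$ is bounded, and its continuity is uniform at the points of a compact set. So a small $\delta$ suffices.
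\end{proof}

Fix this discretization. Let $\varpi$ be a concave nondecreasing modulus of continuity of all the maps $\Gamma(\eta,\cdot)$ for the norm $\|\cdot\|$.

\subsection{Plans and their guarantees}

A \emph{type space} at stage $k$ is a finite set $S$ together with a map $\eta:S\to H_k$. A \emph{cell} is a Borel subset of $C_h$ with positive Wiener measure and Wiener-null boundary.

Let $\cQ_h\subset\cP(C_h)$ be the compact set of laws of Brownian motion with a $\Theta$-valued drift. Let $\Pi(S)$ be the set of laws of
\[
(B,A,\bq)\in C_h\times\mathcal K_h\times\cQ_h^S,\qquad \bq=(q_s)_{s\in S},
\]
under which $B$ is a Brownian motion for the filtration generated by $(B_{|t},A_{|t},\bq_{|t})$. It is described by conditions of the form \eqref{mart}, so it is convex and weakly compact. Put
\[
w=B+A,\qquad \Lambda=\int_0^h\go^*(\dot A)\,dt.
\]
Under each $\pi\in\Pi(S)$, the law of $w$ is equivalent to $\WW$. Some $\pi\in\Pi(S)$ has $\Lambda=0$.

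\begin{definition}
Plans are defined backwards in $k$. At stage $K$ there is only the empty plan. At stage $k<K$, a \emph{plan} on $S$ has finitely many branches $r$. Each branch carries:
\begin{enumerate}
\item[(i)] a continuous weight $\phi_r:\cQ_h^S\to[0,1]$, with $\sum_r\phi_r=1$;
\item[(ii)] for each $s\in S$, a finite partition of $C_h$ into cells $D$ on which $e$ is a.e.\ equal to a constant $e(D)$, and an action $a^r(s,D)\in U_0$ for each cell;
\item[(iii)] a plan at stage $k+1$ on the set $S^r$ of these pairs $(s,D)$, whose histories are $(\eta(s),e(D),a^r(s,D))$.
\end{enumerate}
\end{definition}

Let $D_s^r(w)$ be the cell containing $w$. For $p\in\cP(S)$, define a law on $S^r$ by $(p\otimes\bq)(s,D)=p(s)q_s(D)$. The \emph{guarantee} $y(s,p)$ of a plan is $\Gamma(\eta(s),p\circ\eta^{-1})$ at stage $K$. At earlier stages it is given by
\begin{equation}\label{guar}\begin{aligned}
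y(s,p)&=\sup_{\pi\in\Pi(S)}\pi\big(F_s(\cdot\,;p)-\Lambda\big),\\
F_s(w,\bq;p)&=\sum_r\phi_r(\bq)\,y^r\big((s,D^r_s(w)),\,p\otimes\bq\big),
\end{aligned}\end{equation}
where $y^r$ is the guarantee of the continuation plan in branch $r$. The weights do not depend on $p$, and $\|p\otimes\bq-p'\otimes\bq\|=\|p-p'\|$. By induction, every plan therefore satisfies
\begin{equation}\label{modulus}
|y|\le\|\Gamma\|_\infty,\qquad |y(s,p)-y(s,p')|\le\varpi(\|p-p'\|).
\end{equation}
It matters that $\varpi$ depends neither on the plan nor on the size of $S$.

For $\lambda:S\to[0,\infty)$, define the auxiliary value
\[
G_k(S,p,\lambda)=\inf_{\text{plans}}\ \sum_{s\in S}p(s)\lambda(s)\,y(s,p).
\]
It is continuous in $p$ by \eqref{modulus}. Put $p_0=\mu_0\circ e_0^{-1}$.

\begin{proposition}\label{verify}
We have $v\le G_0(E_0,p_0,1)+\varepsilon$.
\end{proposition}
\begin{proof}
We turn a plan on $E_0$ into a policy. Start with $s_0(\omega)=e_0(\xi)$ and the action $a_0$. Suppose that the branches chosen up to $t_k$ have produced a current plan and a type $s_k(\omega)$ depending on $\omega_{|t_k}$. Put
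\[
p_k=q\circ s_k^{-1},\qquad \bq^k=\big(q(\Delta_{k+1}w\in\cdot\mid s_k=s)\big)_s.
\]
For $q\in\cQ$, the conditioning events have positive probability and null boundary, and $\bq^k\in\cQ_h^S$. To define the rule for other $q$, use $\WW$ when a conditioning event is null, and extend $(\phi_r)$ to a continuous partition of unity on $\cP(C_h)^S$.

At $t_{k+1}$, choose the first $r$ with $\sum_{r'\le r}\phi_{r'}(\bq^k)\ge\gamma_{k+1}$. Set $s_{k+1}=(s_k,D^r_{s_k}(\Delta_{k+1}w))$ and use the action $a^r(s_{k+1})$. At $t_K$ no lottery is needed, since all branches give the same value of $\Gamma$.

In a scenario, $\omega^*_{|t_{k+1}}$ and $q_{|t_{k+1}}$ are measurable for $\bigvee_{t<t_{k+1}}\cG_t$, and $\gamma_{k+1}$ is independent of this $\sigma$-field. Hence $\gamma_{k+1}$ almost surely avoids the partial sums of the weights. The chosen branches are then locally constant in $(\gamma,q)$. Only finitely many cells occur, so the continuity requirement of Definition \ref{policy} holds.

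Let $y_k$ be the guarantee of the current plan, and put $M_k=y_k(s_k(\omega^*),p_k)$. Averaging over $\gamma_{k+1}$ gives
\[
EM_{k+1}=E\,F_{s_k(\omega^*)}(\Delta_{k+1}w^*,\bq^k;p_k).
\]
Partition the scenario space into finitely many $\cG_{t_k}$-events. On each of them, let the past branches and $s_k(\omega^*)$ be fixed, and let $p_k$ vary by at most $\delta$. Conditionally on such an event, the increments of $B$ and $\int\beta\,dt$, together with $\bq^k$, have a law in $\Pi(S)$. By \eqref{guar} and \eqref{modulus},
\[
E\Big[M_{k+1}-\int_{t_k}^{t_{k+1}}\go^*(\beta)\,dt\Big]\le EM_k+2\varpi(\delta).
\]
Let $\delta\to0$ and sum over $k$. Lemma \ref{finite}(ii) gives $J(a)\le\sum_sp_0(s)y_0(s,p_0)+\varepsilon$.
\end{proof}

\subsection{Comparison with the finite population}

The random vector $\bq$ may carry infinitely much information about $w$. In a finite population, this could identify the tagged agent. The next lemma replaces $\bq$ by a finite-valued function of $\bq$ without losing causality.

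\begin{lemma}\label{signal}
Let $\bar\pi$ be a finite measure on $\cQ_h^S$, and let $\delta>0$. There are a finite-valued Borel map $\bq\mapsto\mathsf r(\bq)$, a grid of $[0,h]$ and $\Theta$-valued drifts $\theta^r_s(t,w)$ such that:
\begin{enumerate}
\item[(i)] on each grid interval, $\theta^r_s$ is constant in $t$ and depends only on $w$ up to the left endpoint;
\item[(ii)] $\theta_s^{\mathsf r(\bq)}(t,\cdot)$ depends on $\bq$ only through $\bq_{|t}$;
\item[(iii)] the laws $q^r_s$ of the solutions of $dw=\theta^r_s(t,w)dt+dB$ satisfy
\[
\int\max_s\big\|q_s-q_s^{\mathsf r(\bq)}\big\|\,\bar\pi(d\bq)\le\delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The $\Theta$-valued progressive processes on $C_h$ form a closed subset of the separable space $L^2(dt\otimes\WW)$. On this subset, the Girsanov map
\[
\theta\longmapsto\exp\Big(\int_0^h\theta\,dw-\frac12\int_0^h\theta^2dt\Big)\WW
\]
is injective and continuous in total variation. It is onto $\cQ_h$, because projecting a drift onto the filtration of $w$ keeps it in $\Theta$. The inverse of a continuous injection between Polish spaces is Borel, by the Lusin--Souslin theorem. Apply this on each interval $[0,t]$. It shows that the restriction to $[0,t]$ of the drift of $q_s$ is a Borel function of $(q_s)_{|t}$.

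Take a uniform grid. On each interval, replace this drift by its time average over the preceding interval, and on the first interval by a fixed point of $\Theta$. For each $\bq$, these processes converge to the drift in $L^2(dt\otimes\WW)$ as the mesh tends to zero.

Each average lies in the separable set of $\Theta$-valued functions of the path up to the left endpoint. Fix a dense sequence of Borel functions in this set, and round the average to the nearest of its first $M$ terms. Let $\mathsf r(\bq)$ list the terms selected for all types and intervals. Then (i) and (ii) hold. By dominated convergence, (iii) holds if we first take the mesh small and then take $M$ large.
\end{proof}

For $\boldsymbol\eta\in H_k^N$, we define a set $\cY^N_k(\boldsymbol\eta)\subset\RR^N$ of \emph{attainable} cost vectors. At stage $K$ its only element is $\big(\Gamma(\eta_i,\frac1N\sum_j\delta_{\eta_j})\big)_i$. At stage $k<K$, it consists of the vectors $(\cE_i[Y_i'])_i$. Here $\cE_i$ is taken over a period of length $h$, and $Y'$ is a Borel function on $C_h^N$ such that
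\begin{equation}\label{attain}
Y'(\mathbf w)\in\cY_{k+1}^N\Big(\big(\eta_i,e(w_i),a_i(\mathbf w)\big)_{i\le N}\Big)\quad\text{for $\WW^{\otimes N}$-a.e. }\mathbf w,
\end{equation}
for some Borel maps $a_i:C_h^N\to U_0$. All coordinates of attainable vectors are bounded by $\|\Gamma\|_\infty$. For $\mathbf s\in S^N$, let $p_{\mathbf s}$ be its empirical law.

\begin{proposition}\label{key}
For every stage $k$, type space $S$ and $\lambda:S\to[0,\infty)$, there is a sequence $\varepsilon_N\to0$ such that
\begin{equation}\label{claim}
\frac1N\sum_{i=1}^N\lambda(s_i)Y_i\ge G_k(S,p_{\mathbf s},\lambda)-\varepsilon_N
\end{equation}
for all $\mathbf s\in S^N$ and all $Y\in\cY^N_k(\eta(s_1),\dots,\eta(s_N))$.
\end{proposition}
\begin{proof}
At stage $K$ there is equality with $\varepsilon_N=0$. Assume the statement at stage $k+1$. The simplex $\cP(S)$ is compact and $G_k$ is continuous in $p$. So it suffices to consider a sequence of pairs $(\mathbf s,Y)$ with $N\to\infty$ and $p_{\mathbf s}\to p$, and to prove that
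\[
I:=\liminf\frac1N\sum_i\lambda(s_i)Y_i\ge G_k(S,p,\lambda).
\]
Put $\rho(s)=p(s)\lambda(s)$ and fix $\delta>0$. In this proof, $C$ depends only on $\max\lambda$ and $\|\Gamma\|_\infty$.

\emph{Step I: a least favourable family of laws.}
As the plan varies, the families $(F_s(\cdot\,;p))_{s\in S}$ form a convex set. Indeed, two plans are mixed by joining their lists of branches and rescaling the weights. Each $F_s$ is bounded, and it is continuous at $(w,\bq)$ for $w$ outside a Wiener-null set. Hence $\pi\mapsto\pi(F_s)$ is continuous on $\Pi(S)$.

The supremum in \eqref{guar} can be restricted to the compact convex set $\{\pi:\pi(\Lambda)\le2\|\Gamma\|_\infty\}$. On this set $\pi\mapsto-\pi(\Lambda)$ is finite, affine and upper semicontinuous. We use the following case of Sion's theorem \cite{Sion}. If a real function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex and continuous in a variable ranging over a convex set, then the maximum over the first and the infimum over the second commute. We obtain $\pi_s\in\Pi(S)$, $s\in S$, such that \emph{every} plan satisfies
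\begin{equation}\label{minimax}
\sum_s\rho(s)\,\pi_s\big(F_s(\cdot\,;p)\big)-\bar\Lambda\ge G_k(S,p,\lambda),\qquad\text{where }\bar\Lambda=\sum_s\rho(s)\pi_s(\Lambda).
\end{equation}

\emph{Step II: priors for the $N$ agents.}
Apply Lemma \ref{signal} with $\bar\pi$ equal to the $\bq$-marginal of $\sum_s\pi_s$. Define
\[
\nu^r_s=\pi_s\big(w\in\cdot\,,\ \mathsf r(\bq)=r\big),\qquad \ell^r_s=\frac{d\nu^r_s}{dq^r_s}.
\]
The density exists because $\nu_s^r\ll\WW$ and $q^r_s$ is equivalent to $\WW$.

Fix $i$. Draw $(B,A,\bq)$ from $\pi_{s_i}$ and put $W_i=B+A$. For $j\ne i$, take further independent Brownian motions $B_j$ and solve
\[
dW_j=\theta^{\mathsf r(\bq)}_{s_j}(t,W_j)\,dt+dB_j.
\]
By Lemma \ref{signal}(i)--(ii), this is a prior on $[0,h]$. Its cross penalties vanish, since the cross drifts lie in $\Theta$. The law of $W$ is
\[
\sum_r\nu^r_{s_i}(dw_i)\prod_{j\ne i}q^r_{s_j}(dw_j)=\sum_r\ell^r_{s_i}(w_i)\,P^r(d\mathbf w),\qquad P^r:=\bigotimes_{j=1}^Nq^r_{s_j}.
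\]
The point of the construction is that $P^r$ does not depend on $i$. With $Y'$ as in \eqref{attain}, Lemma \ref{dual} yields
\begin{equation}\label{onestep}
Y_i\ge\sum_rE^{P^r}\big[\ell^r_{s_i}(W_i)\,Y_i'\big]-\pi_{s_i}(\Lambda).
\end{equation}

\emph{Step III: use of the induction hypothesis.}
Let $\mathcal D$ be a finite partition of $C_h$ into cells on which $e$ is a.e.\ constant. For a measure $\nu$, put $\bar\nu=\sum_{D\in\mathcal D}\nu(D)\WW(\cdot\mid D)$. Let $\bar\ell^r_s$ be equal to $\nu^r_s(D)/q^r_s(D)$ on $D$. Countably many sets with Wiener-null boundary generate the Borel $\sigma$-field. By martingale convergence, we can thus choose $\mathcal D$ so that
\begin{equation}\label{partition}
\sum_{r,s}\Big(\|\ell^r_s-\bar\ell^r_s\|_{L^1(q^r_s)}+\|\nu^r_s-\bar\nu^r_s\|+\|q^r_s-\bar q^r_s\|\Big)\le\delta.
\end{equation}
Consider the type space $S'=S\times\mathcal D\times U_0$ at stage $k+1$, with histories $(\eta(s),e(D),a)$ and weights $\lambda^r(s,D,a)=\lambda(s)\bar\ell^r_s(D)$. Let $s_i'$ consist of $s_i$, the cell of $W_i$ and the action $a_i(W)$.

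Average \eqref{onestep} with the weights $\lambda(s_i)$, and replace $\ell$ by $\bar\ell$. The induction hypothesis applies for almost every value of $W$, because its error is uniform. It gives
\[
\frac1N\sum_i\lambda(s_i)Y_i\ge\sum_rE^{P^r}G_{k+1}(S',p_{\mathbf s'},\lambda^r)-\bar\Lambda-C\delta-o(1).
\]
Under $P^r$ the paths are independent. Hence the $(s,D)$-marginal of $p_{\mathbf s'}$ converges in probability to $p(s)q^r_s(D)$. By continuity of $G_{k+1}$, the lower limit of the $r$th expectation is at least the minimum of $G_{k+1}(S',\cdot,\lambda^r)$ over the laws with this marginal.

Choose near minimizers of the form
\[
p^r(s,D,a)=p(s)\,q^r_s(D)\,\alpha^r(a\mid s,D),
\]
where the probability kernels $\alpha^r$ are strictly positive. Choose nearly optimal plans for them, with guarantees $y^r$. We make these choices with a total error at most $\delta$. Then
\begin{equation}\label{lower}
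I\ge\Sigma-\bar\Lambda-C\delta,\qquad
\Sigma:=\sum_{r,s,D,a}\rho(s)\,\nu^r_s(D)\,\alpha^r(a\mid s,D)\,y^r\big((s,D,a),p^r\big).
\end{equation}

\emph{Step IV: assembling a plan.}
The branches are the values $r$ of $\mathsf r$. By Lusin's theorem and continuous extension, there is a continuous partition of unity $(\phi_r)$ with
\[
\int\sum_r\big|\phi_r-1_{\{\mathsf r=r\}}\big|\,d\bar\pi\le\delta.
\]
The law of $w(h)$ under $\WW(\cdot\mid D)$ has no atoms. Using thresholds for $w(h)$, split each $D\in\mathcal D$ into cells $D^r_{s,a}$ with $\WW(D^r_{s,a})=\alpha^r(a\mid s,D)\WW(D)$. Assign the action $a$ to $D^r_{s,a}$. This identifies $S^r$ with $S'$, and we continue with the plan chosen in Step III.

By construction,
\[
\bar\nu^r_s(D^r_{s,a})=\nu^r_s(D)\,\alpha^r(a\mid s,D),\qquad p(s)\,\bar q^r_s(D^r_{s,a})=p^r(s,D,a).
\]
In particular, \eqref{partition} gives $\|p\otimes\bq-p^r\|\le\max_s\|q_s-q^r_s\|+\delta$.

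We now make three replacements in $\sum_s\rho(s)\pi_s(F_s)$. Replacing $\phi_r$ by $1_{\{\mathsf r=r\}}$ costs at most $C\delta$. Replacing $p\otimes\bq$ by $p^r$ costs at most $C\varpi(2\delta)$, by \eqref{modulus}, Lemma \ref{signal}(iii) and Jensen's inequality. Replacing $\nu^r_s$ by $\bar\nu^r_s$ costs at most $C\delta$. The result is $\Sigma$. Together with \eqref{minimax} and \eqref{lower}, this shows that
\[
G_k(S,p,\lambda)\le\Sigma-\bar\Lambda+C\big(\delta+\varpi(2\delta)\big)\le I+C\big(\delta+\varpi(2\delta)\big).
\]
Letting $\delta\to0$ completes the induction.
\end{proof}

\section{Asymptotic optimality}

\subsection{Convergence of the social cost}

A policy can be used by $N$ agents without any outside randomness. Let $\mathsf N$ be the standard normal distribution function. For $N>1/h$, set
\begin{equation}\label{implement}\begin{aligned}
\gamma^{(N)}_k&=\mathsf N\Big(\sqrt N\big(W_1(t_k+\tfrac1N)-W_1(t_k)\big)\Big),\\
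u^{a}_i(t)&=a_k\big(\omega_i,\gamma^{(N)},q^{(N)}\big)\quad\text{for }t-\tfrac1N\in[t_k,t_{k+1}).
\end{aligned}\end{equation}
On $[0,1/N)$ use a fixed action. This strategy is $\mathbb F$-progressive.

\begin{proposition}\label{upper}
For every policy $a$, we have $\limsup_N\mathcal J^{(N)}(u^a)\le J(a)$.
\end{proposition}
\begin{proof}
By symmetry and boundedness, $\mathcal J^{(N)}(u^a)=\EE Y_2(0)+O(1/N)$. Choose priors that attain $\EE Y_2(0)$ in Lemma \ref{dual}. Their expected penalties are at most $2\|\cC\|_\infty$. Put $A_2=\int_0^\cdot\theta_2dt$. By Lemma \ref{compact}, along a subsequence that realizes the upper limit,
\[
(\xi_2,B_2,A_2,\gamma^{(N)},q^{(N)})\longrightarrow(\xi,B,A,\gamma,q)\quad\text{in law},\qquad q\in\cQ.
\]

Define $\tilde\gamma^{(N)}$ as in \eqref{implement}, with $B_1$ in place of $W_1$. Its coordinates are independent, uniform and independent of $(\xi_2,B_2)$. They differ from those of $\gamma^{(N)}$ by at most $L/\sqrt N$. For $t$ off the grid and $N$ large, the pair $\big(B_2-(B_2)_{|t},(\tilde\gamma_k^{(N)})_{t_k>t}\big)$ is independent of
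\[
\big(\xi_2,\ (B_2)_{|t},\ (A_2)_{|t},\ q^{(N)}_{|t},\ (\gamma^{(N)}_k)_{t_k<t}\big).
\]
Independence passes to the limit, and it extends to grid points by approximation from the right. So the limit is a scenario for its natural filtration, with $\beta=\dot A$.

By Skorokhod's representation, we may assume that the convergence is almost sure. Neither $q$ nor the law of $\omega^*$ charges $\mathcal N$. Definition \ref{policy} and the extended continuous mapping theorem give
\[
(\omega_2,u^a_2,m^{(N)})\longrightarrow(\omega^*,u(\cdot,\omega^*),m).
\]
The last component converges in $d_1$, because $q^{(N)}$ does and $\cR$ is compact. Thus the expectations of $\cC$ converge. Discard the nonnegative cross penalties, and apply lower semicontinuity and Fatou's lemma to the own penalty. The assertion follows.
\end{proof}

\begin{theorem}\label{main}
Under \emph{(A1)--(A3)},
\[
\lim_{N\to\infty}V_N=v.
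\]
Moreover, if a policy satisfies $J(a)\le v+\varepsilon$, then the strategies \eqref{implement} satisfy
\[
\limsup_{N\to\infty}\big(\mathcal J^{(N)}(u^a)-V_N\big)\le\varepsilon.
\]
\end{theorem}
\begin{proof}
Proposition \ref{upper} gives $\limsup V_N\le v$. For the converse, fix $\varepsilon>0$ and the discretization of Lemma \ref{finite}. Given a centralized strategy, take the actions in part (i) of that lemma. Put $\hat Y_i=\cE_i\big[\Gamma(\eta_i,\frac1N\sum_j\delta_{\eta_j})\big]$ and $s_i=e_0(\xi_i)$.

The flow property of \eqref{bsde} and the independence of Brownian increments show that $\hat Y\in\cY_0^N(\mathbf s)$ almost surely. Lemma \ref{dual} and Proposition \ref{key} give
\[
\mathcal J^{(N)}(u)\ge\EE\,\frac1N\sum_i\hat Y_i-\varepsilon\ge\EE\,G_0(E_0,p_{\mathbf s},1)-\varepsilon_N-\varepsilon.
\]
The right side does not depend on $u$, and $p_{\mathbf s}\to p_0$ in probability. By Proposition \ref{verify}, $\liminf V_N\ge v-2\varepsilon$. This proves the convergence. The second assertion now follows from Proposition \ref{upper}.
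\end{proof}

\subsection{An explicit limit}

Let $U=[-1,1]$. Let $\zeta_1,\zeta_2$ be smooth probability densities supported in $[0,T/2]$ and $[T/2,T]$, respectively. The state has three components. The first is a constant type $s$, drawn from a law $p$ on a finite set $S\subset\RR$. The other two start at $0$ and satisfy
\[
dX^2_i=\zeta_1(t)\,dW_i,\qquad dX^3_i=\zeta_2(t)\,u_i\,dt.
\]
Let $\cC_i=F_{s_i}(\bar X^2(T),\bar X^3(T))$, where each $F_s$ is bounded and Lipschitz. From now on, a bar denotes the average over the $N$ agents. Define
\[
\mathsf h(p)=\max_{x\in\Theta}\min_{a\in U}\sum_sp(s)F_s(x,a),
\]
and let $\operatorname{cav}\mathsf h$ be its concave envelope on $\cP(S)$.

\begin{proposition}\label{cav}
Under \emph{(A3)}, this model satisfies $\lim_NV_N=\operatorname{cav}\mathsf h(p)$.
\end{proposition}
\begin{proof}
We compute $v$ by the splitting and supporting vector arguments of \cite{AM}.

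Let $p=\sum_r\alpha_rp^r$ be a finite convex combination. At time $0$, draw $r$ with probabilities $\alpha_r$, and then draw the tagged type from $p^r$. Give the crowd a constant drift $x_r$ that attains $\mathsf h(p^r)$, and give the tagged agent a drift without penalty. The crowd mean of $X^2(T)$ is $x_r$, and that of $X^3(T)$ is a function of $(r,\gamma)$. Every policy therefore costs at least $\sum_r\alpha_r\mathsf h(p^r)$. Hence $v\ge\operatorname{cav}\mathsf h(p)$.

Conversely, choose $y\in\RR^S$ such that $y\cdot p'\ge\mathsf h(p')$ for all $p'$, and $y\cdot p\le\operatorname{cav}\mathsf h(p)+\varepsilon$. For each $x\in\Theta$, the minimax theorem gives a finitely supported lottery on $U$ under which $F_s(x,\cdot)$ has mean less than $y_s+\varepsilon$ for all $s$. This remains true near $x$. So there are actions $a_r$ and a finite continuous partition of unity $(\phi_r)$ on $\RR$ with
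\[
\sum_r\phi_r(x)F_s(x,a_r)\le y_s+\varepsilon,\qquad x\in\Theta,\ s\in S.
\]
The crowd mean of $X^2(T)$ is $x(q)=-\iint\zeta_1'(t)w(t)\,dt\,dq$. It is a continuous function of $q_{|T/2}$, and it lies in $\Theta$ when $q\in\cQ$. At time $T/2$, let all agents adopt $a_r$, drawn publicly with probability $\phi_r(x(q))$. This policy costs at most $y\cdot p+\varepsilon$.
\end{proof}

\begin{remark}
Take \eqref{kappa}, two equally likely types $s=\pm1$, and $F_s(x,a)=s(x-a)$ on $\Theta\times U$. Then $\mathsf h(p)=(\kappa-1)|p(1)-p(-1)|$, so $v=(\kappa-1)^+$. The adversary conceals the type when $\kappa<1$ and reveals it when $\kappa>1$. Deleting the cross terms from the generator would give the limit $0$ for every $\kappa$.
\end{remark}

\begin{remark}
The dependence on $q^{(N)}$ in \eqref{implement} reflects a real need for information: decentralized strategies can lose a fixed amount. Take \eqref{kappa}, one type and $F(x,a)=|a-\tanh(Rx)|\wedge2$ with $R>\sqrt T$. Then $v=0$. Now fix a decentralized strategy and give all agents the drift $\delta$ or $-\delta$, where $0<\delta\le\kappa$. By independence, $(\bar X^2(T),\bar X^3(T))$ is within $CN^{-1/2}$ of its mean $(\pm\delta,a_\pm)$ in $L^2$. Pinsker's inequality, applied to each agent, gives $|a_+-a_-|\le2\delta\sqrt T$. Therefore $\liminf V_N^d\ge\tanh(R\delta)-\delta\sqrt T$, which is positive for small $\delta$.
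\end{remark}

\subsection{Logarithmic speed of convergence}

In the limit, the adversary can disclose the whole past of the tagged path and still hide its future. In a finite population, about $\log N$ bits suffice to single out one path. We now make this difference visible in the social cost. The argument resembles random coding \cite{Shannon}, with the $N$ paths as the codebook.

Fix $\kappa>0$. Take $T=4$, $U=[-1,1]$ and $\xi_i=0\in\RR^4$. Let $\psi$ be smooth, odd, nondecreasing and constant on $[4,\infty)$, with $|\psi|\le\kappa/2$ and $\psi(x)=\kappa x/8$ for $|x|\le3$. Put $\chi(x)=x^2/(1+x^2)$, and note that $\chi(x+x')\le2\chi(x)+2\chi(x')$.

Choose new smooth nonnegative functions $\zeta_1,\zeta_2,\zeta_3$ on $[0,4]$. We require $1_{[0,1]}\le\zeta_1\le1_{[0,2]}$. The functions $\zeta_2$ and $\zeta_3$ are supported in $[2,3]$ and $[3,4]$, with $\int\zeta_2^2=\int\zeta_3=1$. Consider
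\begin{equation}\label{model}\left\{\begin{aligned}
&dX^1_i=dW_i,\quad dX^2_i=\psi(X^1_i)\,dt,\quad dX^3_i=\zeta_2\,dW_i,\quad dX^4_i=\zeta_3\,u_i\,dt,\\
&\cC_i=-R_i-\tanh\bar X^4(4)\,\tanh X^3_i(4),\qquad R_i=\int_0^2\zeta_1\,\chi(\bar X^1-X^2_i)\,dt.
\end{aligned}\right.\end{equation}
This model satisfies (A1)--(A2). Its coefficients are smooth functions of the state and the state average, with bounded derivatives of all orders.

Write $\Psi_w(t)=\int_0^t\psi(w(s))\,ds$, so that $X_i^2=\Psi_{W_i}$. We need a small ball estimate. Its exponent is the one known for integrated Brownian motion \cite{KS}.

\begin{lemma}\label{ball}
There is $c_0>0$ with the following property. For all sufficiently large integers $M$ and all $F\in C^1([0,1])$ with $|F'|\le\kappa/8$,
\[
\WW\Big(\int_0^1(\Psi_w-F)^2dt\le c_0M^{-3}\Big)\le2^{-M}.
\]
\end{lemma}
\begin{proof}
Put $\tau=1/M$ and $I_l=[l\tau,(l+1)\tau]$ for $0\le l<M$. For $t\in I_l$, let $k_l(t)$ be the distance from $t$ to the endpoints of $I_l$. Define
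\[
\Xi_l=\int_{I_l}k_l\,(\psi(w)-F')\,dt=-\int_{I_l}k_l'\,(\Psi_w-F)\,dt.
\]
Then $\sum_l\Xi_l^2\le\tau\int_0^1(\Psi_w-F)^2dt$.

Condition on the path up to $l\tau$. For small $\tau$, the path stays within $1/2$ of $w(l\tau)$ on $I_l$ with probability at least $31/32$. If $|w(l\tau)|>2$, then $|\Xi_l|\ge\kappa\tau^2/64$ on this event. If $|w(l\tau)|\le2$, then on this event $\Xi_l$ coincides with the Gaussian variable $\int_{I_l}k_l(\kappa w/8-F')dt$. Its conditional variance is a positive constant times $\tau^5$. In both cases, for a small $c_1>0$,
\[
\WW\big(|\Xi_l|\le c_1\tau^{5/2}\ \big|\ w_{|l\tau}\big)\le\frac1{16}.
\]
Take $c_0=c_1^2/2$. On the event in the statement, $|\Xi_l|\le c_1\tau^{5/2}$ for at least $M/2$ indices. This has probability at most $2^M16^{-M/2}=2^{-M}$.
\end{proof}

The next lemma shows that the same accuracy can be reached causally with $O(M)$ bits.

\begin{lemma}\label{code}
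For all sufficiently large $M$, there are a Borel map $\mathsf r:C_2\to\mathbb Z^M$ and deterministic paths $x^r\in C_2$, $r\in\mathbb Z^M$, with $|\dot x^r|\le\kappa$, such that $\dot x^{\mathsf r(w)}(t)$ depends only on $w_{|t}$ and
\[
\sup_{t\le2}\int\chi\big(x^{\mathsf r(w)}(t)-\Psi_w(t)\big)\,d\WW\le CM^{-3},\qquad \sum_r\WW(\mathsf r=r)^{1/4}\le C^M.
\]
The constant $C$ does not depend on $M$.
\end{lemma}
\begin{proof}
Put $\tau=2/M$. Let $z_l=\lfloor\tau^{-3/2}\Psi_w(l\tau)\rfloor$ for $1\le l\le M$, and $z_l=0$ for $l\le0$. Define $\mathsf r_l=z_l-2z_{l-1}+z_{l-2}$. The vector $\mathsf r$ determines $(z_l)$.

Let $O_l$ be $\tau^{-1/2}$ times the oscillation of $w$ on $[(l-1)\tau,l\tau]$, and put $O_0=0$. The variables $O_1,\dots,O_M$ are independent. Their common law does not depend on $M$ and has Gaussian tails. Since $\psi$ is Lipschitz and $\psi(0)=0$,
\begin{equation}\label{digits}
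|\mathsf r_l|\le2+C(O_{l-1}+O_l).
\end{equation}
Thus $\int\exp(\sum_l|\mathsf r_l|)\,d\WW\le C^M$. Hence $\WW(\mathsf r=r)\le C^M\exp(-\sum_l|r_l|)$, which gives the second estimate.

Let $\tilde x$ be piecewise linear with
\[
\tilde x(l\tau)=\tau^{3/2}(2z_{l-1}-z_{l-2})=\tau^{3/2}(z_l-\mathsf r_l).
\]
Its slope on $[l\tau,(l+1)\tau)$ is $\tau^{1/2}(z_l-z_{l-1}+\mathsf r_l)$. This slope is known at time $l\tau$, and its modulus is at most $\kappa/2+\tau^{1/2}(1+|\mathsf r_l|)$. On the same interval, $\Psi_w$ is within $C\tau^{3/2}O_{l+1}$ of its linear interpolant. By \eqref{digits}, $\tilde x(t)-\Psi_w(t)$ has mean square at most $C\tau^3$.

Define $x^{\mathsf r}$ by clipping the slope of $\tilde x$ to $[-\kappa,\kappa]$. Clipping occurs with probability at most $CMe^{-cM}$. Since $\chi\le1$, the first estimate follows.
\end{proof}

\begin{theorem}\label{slow}
Assume \emph{(A3)}, with $\go\ge0$ and $\gc(z)\ge\kappa|z|$ for all $z$. This includes $\kappa$-ignorance. In model \eqref{model}, there are $c,C>0$ such that, for all large $N$,
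\[
-\frac{C}{(\log N)^3}\le V_N\le-\frac{c}{(\log N)^3},\qquad -\frac CN\le V^d_N\le0.
\]
Consequently $v=0$, and both $v-V_N$ and $V_N^d-V_N$ have the exact order $(\log N)^{-3}$.
\end{theorem}
\begin{proof}
The hypotheses give $\go^*(0)=0$ and $[-\kappa,\kappa]\subset\Theta$. Put $\varphi_i=\tanh X^3_i(4)$. This variable depends only on the increments of $W_i$ on $[2,3]$.

\emph{Step I: upper bound for $V_N$.}
Let $M=\lceil4\log_2N\rceil$ and $\epsilon=c_0M^{-3}/(4+4\kappa^2)$. At time $3$, the planner checks whether exactly one index $j$ has $R_j\le\epsilon$. If so, all agents use the constant control $u$ with $\tanh u=\frac\epsilon2\operatorname{sgn}\varphi_j$. Otherwise they use $u=0$. Put
\[
\mathcal B_i=\{R_i\le\epsilon,\text{ and }R_j\le\epsilon\text{ for some }j\ne i\}.
\]
If $R_i>\epsilon$, then $\cC_i\le-\epsilon/2$. If $i$ is the unique index found, then $\cC_i\le-\frac\epsilon2|\varphi_i|$. On $\mathcal B_i$ we have $\cC_i\le0$. Thus
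\begin{equation}\label{pathwise}
\cC_i\le-\frac\epsilon2\,|\varphi_i|\,1_{\mathcal B_i^c}.
\end{equation}

Let $P$ be the probability of any prior. Remove the drifts of only $W_i$ and $W_j$ by Girsanov's theorem. The density has second moment at most $e^{8L^2}$ in both directions. By the Cauchy--Schwarz inequality, every event $\mathcal B$ determined by $(W_i,W_j)$ satisfies
\begin{equation}\label{pair}
c\,\PP(\mathcal B)^2\le P(\mathcal B)\le C\,\PP(\mathcal B)^{1/2}.
\end{equation}
In particular, the event $\mathcal T_i=\{\sup_{[0,1]}|W_i|\le1,\ |\varphi_i|\ge1/2\}$ has $P(\mathcal T_i)\ge c$.

Suppose that $R_i,R_j\le\epsilon$. Then $\int_0^1\chi(X_i^2-X_j^2)\,dt\le4\epsilon$. Since $|X_i^2-X_j^2|\le\kappa$ on $[0,1]$, this implies
\[
\int_0^1(\Psi_{W_j}-\Psi_{W_i})^2dt\le c_0M^{-3}.
\]
On $\mathcal T_i$, the function $F=\Psi_{W_i}$ satisfies $|F'|\le\kappa/8$ on $[0,1]$. Apply Lemma \ref{ball} under $\PP$, conditionally on $W_i$, and then use \eqref{pair}. This gives
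\[
P(\mathcal T_i\cap\mathcal B_i)\le CN2^{-M/2}\le C/N.
\]
By \eqref{pathwise}, $E\,\cC_i\le-c\epsilon$ for large $N$, uniformly over priors. The penalties are nonnegative, so Lemma \ref{dual} yields $V_N\le-c(\log N)^{-3}$.

\emph{Step II: lower bound for $V_N$.}
Apply Lemma \ref{code} with a new integer $M$, to be chosen below. Let $P_i$ be the prior with $\theta_i=0$ and
\[
\theta_j=\dot x^{\mathsf r(W_i)}1_{[0,2]},\qquad j\ne i.
\]
It has no penalty. On $[0,2]$ we have $\bar X^1=\bar B+(1-\frac1N)x^{\mathsf r(W_i)}$. Hence
\begin{equation}\label{track}
E^{P_i}R_i\le C(M^{-3}+N^{-1}).
\end{equation}

Let $q^r$ be the Wiener measure on $C_4$ with the deterministic drift $\dot x^r1_{[0,2]}$. Put $P^r=(q^r)^{\otimes N}$ and $\ell^r=1_{\{\mathsf r=r\}}\,d\WW/dq^r$. The law of $W$ under $P_i$ is $\sum_r\ell^r(w_i)P^r(d\mathbf w)$. Since $|\dot x^r|\le\kappa$, the Cauchy--Schwarz inequality gives
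\[
\int(\ell^r)^2dq^r=\int_{\{\mathsf r=r\}}\frac{d\WW}{dq^r}\,d\WW\le C\,\WW(\mathsf r=r)^{1/2}.
\]
The function $\ell^r$ depends only on the path up to time $2$. So the variables $\ell^r(W_i)\varphi_i$ are independent and centered under $P^r$. For every centralized strategy, it follows that
\begin{align*}
\frac1N\sum_iE^{P_i}\big[\varphi_i\tanh\bar X^4(4)\big]
&\le\sum_rE^{P^r}\Big|\frac1N\sum_i\ell^r(W_i)\varphi_i\Big|\\
&\le\frac C{\sqrt N}\sum_r\WW(\mathsf r=r)^{1/4}\le\frac{C^M}{\sqrt N}.
\end{align*}
Take $M=\lfloor c\log N\rfloor$, with $c$ so small that $C^M\le N^{1/4}$. Then \eqref{track} and Lemma \ref{dual} give $V_N\ge-C(\log N)^{-3}$.

\emph{Step III: decentralized strategies.}
The strategy $u=0$ shows that $V^d_N\le0$. For the other bound, use the prior with $\theta_i=0$ and $\theta_j=\psi(W_i)1_{[0,2]}$ for $j\ne i$. It has no penalty, and $ER_i\le C/N$. For a decentralized strategy, $\bar X^4(4)$ is within $1/N$ of $\frac1N\sum_{j\ne i}X_j^4(4)$. This last variable is independent of the centered variable $\varphi_i$. Therefore $E\,\cC_i\ge-C/N$.
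\end{proof}

\begin{remark}
The slow convergence is caused by the generator. If $\go=\gc=0$, the same model has $V_N=-\EE R_1-\tanh(1)\,\EE|\frac1N\sum_i\varphi_i|$, which is within $CN^{-1/2}$ of its limit.
\end{remark}

\section{Conclusion}

Under (A1)--(A3), the social optimum with $g$-expectations has an MF limit, although the cross terms $Z_{ij}$ need not disappear. They enter through the interval $\Theta=\partial\gc(0)$. The limit is a control problem against an adversary who steers the crowd and privately knows the tagged agent. Under $\kappa$-ignorance, decentralized strategies may lose a fixed amount. Even when they are asymptotically optimal, their loss may decay only like $(\log N)^{-3}$.

Theorem \ref{main} gives no rate of convergence. Theorem \ref{slow} rules out a general polynomial rate, and we do not know whether some negative power of $\log N$ is always an upper bound. Controlled diffusion coefficients and nonconvex generators also remain open, since Lemmas \ref{cont} and \ref{dual}, respectively, do not cover them.

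\end{document}
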